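\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator{\score}{Score}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\gap}{\Delta_{\min}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{On the Optimal Gap-Dependent Rate for Offline Reinforcement Learning with Linear Function Approximation}
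\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive sub-optimality gap $\gap$ lets offline reinforcement learning (RL) converge at rate $1/K$ in the number of episodes. For linear MDPs, the known upper and lower bounds disagree in the dimension $d$, the horizon $H$ and the coverage coefficient. We show that the minimax rate is $dH^3C^*/(\gap K)$ up to a logarithmic factor, whenever this is smaller than the gap-free rate. Here $C^*$ is the concentrability coefficient of the optimal policies. The upper bound holds for adaptively collected data and for every $K$. It needs no lower bound on occupancies and no knowledge of $\gap$ or $C^*$. In tabular MDPs the same result holds with the number of states in place of $d$, which closes an $H^2$ gap. We also obtain the minimax rates under a margin condition, and show that covering just one of several optimal policies does not permit a fast rate. The optimal algorithm is not computationally efficient. For pessimistic value iteration, which is, we prove a weaker bound that still improves on the previous one, and zero sub-optimality without a spanning-feature assumption.
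\end{abstract}

\section{Introduction}

In offline RL, a learner receives $K$ logged episodes and must output a good policy without further interaction. The logs usually cover only part of the state-action space, and they may come from an agent that was itself learning. Pessimistic algorithms tolerate both difficulties and have worst-case sub-optimality of order $1/\sqrt K$ \citep{jin21}.

Faster rates are possible when every sub-optimal action loses at least $\gap$. For linear MDPs, \citet{nt23} gave the bound $\tO(d^3H^5\kappa_*^3/(\gap K))$, where $1/\kappa_*$ is the smallest positive occupancy of the behavior policy. Their lower bound is quadratic in $H$, linear in the coverage coefficient and independent of $d$, and they asked for the correct dependence on coverage. The tabular case is also unresolved. With $S$ states, \citet{wang22} place the rate between $SH^2C^*/(\gap K)$ and $SH^4C^*/(\gap K)$. They reach $H^3$ only after a burn-in that grows as the smallest relevant occupancy shrinks. This leads to the following question.
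\begin{center}
\textit{What is the optimal gap-dependent rate of offline RL, jointly in all problem parameters?}
\end{center}

\subsection*{Our Contributions}

We answer this question up to a logarithmic factor. Our algorithm, Certified Policy Selection (CPS), uses no pointwise uncertainty bonus. It scores a policy by a data-driven bound on the squared loss at the policy's first mistake. The time of that mistake is unknown, so the bound is obtained from an optimal stopping problem. Table~\ref{tab} compares the results with earlier ones.

\begin{enumerate}
\item CPS has sub-optimality $\tO(dH^3C^*/(\gap K))$ in linear MDPs with adaptive data (Theorem~\ref{thm:gap}). This improves the bound of \citet{nt23} by a factor of at least $d^2H^2\kappa_*^2$. The dimension $d$ becomes $S$ in tabular MDPs, and $d+\log|\Phi|$ when the features are only known to lie in a finite set $\Phi$.
\item We prove matching lower bounds for tabular MDPs and for linear MDPs with known features (Theorem~\ref{thm:lower}). The bounds also match under a margin condition.
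\item The coefficient $C^*$ involves all optimal policies. If only one of them is covered, the rate can be $\Omega(1/\sqrt K)$ although $d$, $H$, $\kappa_*$ and $\gap$ are constants (Theorem~\ref{thm:ties}).
\item Pessimistic value iteration (PEVI) attains $\tO(d^3H^4C^*/(\gap K))$ in polynomial time. It is exactly optimal once $K$ exceeds a threshold that is linear in $C^*$ (Theorem~\ref{thm:pevi}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llcccc}
\toprule
Algorithm & Model & Upper Bound & Lower Bound & Data & Efficient\\
\midrule
BCP-VI \citep{nt23} & linear & $d^3H^5\kappa_*^3$ & $H^2C^*$ & adaptive & yes\\
VI-LCB \citep{wang22} & tabular & $SH^4C^*$ & $SH^2C^*$ & independent & yes\\
\midrule
CPS (Theorems \ref{thm:gap}, \ref{thm:lower}) & linear & $dH^3C^*$ & $dH^3C^*$ & adaptive & no\\
CPS (Theorems \ref{thm:gap}, \ref{thm:lower}) & tabular & $SH^3C^*$ & $SH^3C^*$ & adaptive & no\\
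PEVI (Theorem \ref{thm:pevi}) & linear & $d^3H^4C^*$ & $dH^3C^*$ & adaptive & yes\\
\bottomrule
\end{tabular}
\caption{Each bound is the coefficient of $1/(\gap K)$, without constants and logarithms. The last three rows are proved here. Section~\ref{sec:inst} explains the relation $C^*\le\kappa_*$.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Offline RL with (linear) function approximation.}
PEVI is due to \citet{jin21}. Replacing its bonuses by version spaces saves a factor of $\sqrt d$ in the gap-free rate \citep{xie21,zanette21}. Variance weighting improves the dependence on $H$ under uniform feature coverage \citep{yin22,xiong23}. The gap-free tabular rate is $\sqrt{SH^3C^*/K}$ \citep{li24}. \citet{xi26} measure a Bellman error $e$ with target variance $v$ by $e^2/(v+|e|)$, and combine this with the total-variance argument of \citet{azar13} to save a factor of $H$ with a generative model. Our Lemma~\ref{lem:drift} is a one-sided martingale version of that computation. They also prove that Bellman completeness alone does not give this saving offline. It is available here because conditional variances in a linear MDP have a low-dimensional description.

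\paragraph{Instance-dependent bounds for offline RL.}
The closest results are those of \citet{nt23} and \citet{wang22}. \citet{hu21} derive fast rates under a margin condition and uniform coverage. \citet{chen22} and \citet{liu26} use gaps to make partial coverage tractable under weak forms of function approximation. The latter work also selects its policy through a game against a confidence set. \citet{wu26} give gap-dependent bounds for tabular problems that mix offline and online data. Cutting a trajectory at its first sub-optimal action is familiar from clipping arguments \citep{sj19,wang22}. To our knowledge, certifying the loss at that time by optimal stopping is new.

\paragraph{Offline RL from adaptive data.}
Our data model is the one used by \citet{jin21} and \citet{nt23}. We handle it with betting tests \citep{wr24}. \citet{lijun25} showed that betting makes regression adaptive to the variance without estimating it, and \citet{zw22} constrain Bellman residuals by test functions. Our tests draw on both ideas.

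\section{Problem Setting}

\paragraph{Episodic MDPs.}
An MDP has a state space $\cS$, known action sets $\mathcal A_h(s)$, a horizon $H$ and an initial distribution $d_1$. Playing $x=(s,a)$ at step $h$ gives a reward $R\in[0,1]$ with mean $r_h(x)$ and a next state $s'\sim\PP_h(\cdot|x)$. All functions are measurable. Write $P_hW(x)$ and $\mathbb V_hW(x)$ for the mean and variance of $W(s')$. A decision rule maps states to actions, and a policy $\pi=(\pi_h)_{h\in[H]}$ is a sequence of decision rules. Our lower bounds also allow randomized policies. The law of $(s_h,a_h)$ under $\pi$ is $d^\pi_h$. The symbol $\E_\pi$ denotes expectation over a fresh episode, with the data held fixed.

\paragraph{Values and gaps.}
The functions $V^\pi_h,Q^\pi_h,V^*_h,Q^*_h$ are the usual value functions. Every function with index $H+1$ is zero. Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\gap$ be the infimum of its positive values over all $h,s,a$. Let $\Pi^*$ be the set of policies with $\Delta_h(s,\pi_h(s))=0$ for all $h,s$.

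\paragraph{Linear MDPs.}
We use the following model.
\begin{defn}[Linear MDP]
An MDP is linear with features $\phi_h(x)\in\mathbb R^d$ if $r_h(x)=\phi_h(x)^\top\theta_h$ and $\PP_h(\cdot|x)=\phi_h(x)^\top\psi_h(\cdot)$, for some $\theta_h\in\mathbb R^d$ and some vector $\psi_h$ of finite signed measures.
\end{defn}
The learner knows a finite set $\Phi$ that contains $\phi=(\phi_h)_h$. The standard case is $|\Phi|=1$. Action sets may be infinite, provided that each linear function of a candidate feature map has a measurable greedy rule. We put $D=d+\log|\Phi|$. For a tabular MDP with $S$ states and at most $A$ actions, we put $D=S$.

\paragraph{Offline regime.}
The data are $K$ episodes $(s_h^k,a_h^k,r_h^k)_{h\in[H]}$, and we write $x_h^k=(s_h^k,a_h^k)$. Actions may depend on the past in any way. Conditionally on everything that precedes them, $s_1^k$ has law $d_1$ and $(r_h^k,s_{h+1}^k)$ is drawn from the MDP at $x_h^k$. Let $\cF_k$ be generated by the first $k$ episodes, and let $\nu_h^k$ be the law of $x_h^k$ given $\cF_{k-1}$. Set $d_h^\mu=\frac1K\sum_k\nu_h^k$. For a fixed behavior policy $\mu$, this is its occupancy measure.

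\begin{defn}[Concentrability of the optimal policies]
$C^*\in[1,\infty]$ is the smallest number such that $d_h^\pi\le C^*d_h^\mu$ as measures, for all $h\in[H]$ and $\pi\in\Pi^*$.
\end{defn}
This is the coefficient of \citet{wang22}. It equals the single-policy coefficient when optimal actions are unique along optimal trajectories. With adaptive data it is random, and our bounds hold with its realized value.

\paragraph{Performance metric.}
Let $\subopt(\pi)=\E_{s\sim d_1}[V_1^*(s)-V_1^\pi(s)]$. The \emph{first mistake} of $\pi$ and the associated loss are
\[
\tau=\min\{h:\Delta_h(s_h,\pi_h(s_h))>0\},\qquad L=V_\tau^*(s_\tau)-V_\tau^\pi(s_\tau),
\]
with $\tau=H+1$ and $L=0$ if no mistake occurs. Lemma~\ref{lem:first} shows that $\subopt(\pi)=\E_\pi L$. The \emph{margin function} is
\[
m(t)=\sup_\pi\PP_\pi\big(\tau\le H,\ \Delta_\tau(s_\tau,a_\tau)\le t\big).
\]
It vanishes for $t<\gap$ and depends only on states that optimal policies visit.

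\section{Certified Policy Selection}

We describe the algorithm, bound the second moment of $L$, and then derive the instance-dependent rates.

\subsection{Algorithm}

CPS takes a failure probability $\delta\in(0,1]$ and a resolution $\epsilon\in(0,1/K]$. It works with values divided by $H$.

\paragraph{Residuals.}
Fix a step $h$ and functions $q,W:\cS\to[0,1]$. We use two residuals of a transition $(s,a,R,s')$. Each has a conditional mean $e(x)$ and a variance proxy $v(x)$:
\begin{equation}\label{eq:res}
\begin{aligned}
Z^+_{q,W}&=R/H+W(s')-q(s), & e&=r_h/H+P_hW-q, & v&=\mathbb V_hW+H^{-2};\\
Z^-_{q,W}&=q(s)-W(s'), & e&=q-P_hW, & v&=\mathbb V_hW.
\end{aligned}
\end{equation}

\paragraph{Nets.}
Before seeing the data, fix finite sets $\Pi_h$ of decision rules, $\cV_h$ of functions $\cS\to[0,1]$, and $\cB_h$ of \emph{bets} $b(x)\in[0,1]$. For a decision rule $\rho$, write $\chi_\rho(s,a)=\mathbf 1\{a=\rho(s)\}$. We use the convention $0/0=0$.
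\begin{itemize}
\item \emph{Linear case.} For each $\phi\in\Phi$, take a maximal $\epsilon$-separated subset, in supremum norm, of the $[0,1]$-valued linear functions of $\phi_h$. Let $\cQ_h$ be the union of these subsets. Let $\Pi_h$ contain one greedy rule for each $F\in\cQ_h$, and let $\cV_h=\{F(\cdot,\rho(\cdot)):F\in\cQ_h,\ \rho\in\Pi_h\}$. The bets are the functions $\hat e_+/(\hat v+\hat e_+)$. Here $(\hat e,\hat v)$ comes from either line of \eqref{eq:res}, with $q\in\cV_h$ and with $(r_h,P_hW,\mathbb V_hW)$ replaced by $(F_0,F_1,(F_2-F_1^2)_+)$ for some $F_0,F_1,F_2\in\cQ_h$.
\item \emph{Tabular case.} Let $\Pi_h$ contain all decision rules, and let $\cV_h$ contain all functions into $\epsilon\mathbb Z\cap[0,1]$. The bets are the functions $\chi_\rho(s,a)q(s)$ with $\rho\in\Pi_h$ and $q\in\cV_h$.
\end{itemize}
Each set has at most $N$ elements, where $N=2|\Phi|^5(3/\epsilon)^{5d}$ in the linear case and $N=(2A/\epsilon)^S$ in the tabular case (Lemma~\ref{lem:nets}). Put $\Pi=\prod_h\Pi_h$, $\cV=\prod_h\cV_h$ and
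\[
\beta=1+\log(8HN^6/\delta)=\tO(D).
\]

\paragraph{Tests.}
A test at step $h$ is a residual $Z$ together with a mask $\chi$, which is either $1$ or some $\chi_\rho$. Let $Z^k$ be the value of $Z$ at step $h$ of episode $k$. The test $(Z,\chi)$ \emph{passes} if
\[
\max_{b\in\cB_h}\ \sum_{k=1}^K\log\Big(1+\tfrac18\,b(x_h^k)\chi(x_h^k)Z^k\Big)\le\beta .
\]
Thus it passes when no bet has produced strong evidence against the hypothesis $\chi e\le0$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Certified Policy Selection (CPS)}
\begin{enumerate}
\item Call $f\in\cV$ \emph{admissible} if $(Z^+_{f_h,f_{h+1}},1)$ passes at every step $h$.
\item For $\pi\in\Pi$ and $f,g,u\in\cV$, set
\[
Y_h=(f_h-g_h)_+^2,\qquad U_h=\max\{Y_h,u_h\}.
\]
Call $(g,u)$ a \emph{challenge} to $(\pi,f)$ if both $(Z^+_{g_h,g_{h+1}},\chi_{\pi_h})$ and $(Z^-_{u_h,U_{h+1}},\chi_{\pi_h})$ pass at every step $h$.
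\item Let $\score(\pi,f)$ be the maximum of $\frac1K\sum_kU_1(s_1^k)$ over all challenges, or $0$ if there is none.
\item Let $(\hat\pi,\hat f)$ minimize the score over $\pi\in\Pi$ and admissible $f$. Output $\hat\pi$. If no $f$ is admissible, output any policy.
\end{enumerate}
\end{minipage}}
\end{center}

An admissible $f$ is a plausible upper bound on $V^*/H$, and $g$ is a plausible value of $V^\pi/H$. The function $U$ is a plausible value of the problem of stopping a trajectory of $\pi$ so as to maximize $(f-g)_+^2$, with $u$ as the continuation value.

\paragraph{Computation.}
CPS searches over exponentially large sets. Theorem~\ref{thm:pevi} states what we can prove in polynomial time.

\subsection{Data-dependent bounds}

\begin{theorem}[Second moment of the loss]\label{thm:main}
Suppose $m(2H\epsilon)\le1/K$. With probability at least $1-\delta$, the output of CPS satisfies
\[
\E_{\hat\pi}[L^2]\le\cE:=\frac{16000\,H^3C^*\beta}{K}.
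\]
In particular, $\subopt(\hat\pi)\le\sqrt{\cE}$.
\end{theorem}

\begin{remark}
The hypothesis holds if $\epsilon<\gap/(2H)$, and $\beta$ depends only logarithmically on $\epsilon$. It is not needed in Theorem~\ref{thm:gap}(a). We have not optimized constants.
\end{remark}

\subsection{Instance-dependent bounds}\label{sec:inst}

\subsubsection*{Gap-dependent bounds}

\begin{theorem}[Upper bounds]\label{thm:gap}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Suppose $\gap>0$, and run CPS with $\epsilon=1/K$. For any $K\ge1$,
\[
\subopt(\hat\pi)\le\frac{\cE}{\gap}=\tO\Big(\frac{DH^3C^*}{\gap K}\Big).
\]
\item[(b)] Suppose $m(t)\le(t/t_0)^\alpha$ for all $t>0$, where $\alpha,t_0>0$. If $\epsilon\le\min\{1/K,\ t_0K^{-1/\alpha}/(2H)\}$, then
\[
\subopt(\hat\pi)\le2t_0\,(\cE/t_0^2)^{\frac{1+\alpha}{2+\alpha}}.
\]
\end{enumerate}
\end{theorem}

Neither bound can be improved by more than a logarithmic factor, even for independent episodes from a known behavior policy.

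\begin{theorem}[Lower bounds]\label{thm:lower}
Let $H\ge4$, $C\ge6$ and $K\ge1$. Consider linear MDPs with known features and $D=d\ge12$, or tabular MDPs with three actions and $D=S\ge4$. Put $\cE_0=DH^3C/K$. There is an absolute constant $c>0$ such that the following hold for every algorithm.
\begin{enumerate}
\item[(a)] For each $\Delta\in(0,H/4]$, some instance with $C^*\le C$ and $\gap\ge\Delta$ has
\[
\E[\subopt(\hat\pi)]\ge c\min\{H,\ \sqrt{\cE_0},\ \cE_0/\Delta\}.
\]
If $\Delta\ge\sqrt{\cE_0}$, this instance has $\gap=\Delta$.
\item[(b)] For each $\alpha>0$ and $t_0\in[\sqrt{\cE_0},H/4]$, some instance with $C^*\le C$ and $m(t)\le(t/t_0)^\alpha$ for all $t$ has $\E[\subopt(\hat\pi)]\ge c\,t_0(\cE_0/t_0^2)^{\frac{1+\alpha}{2+\alpha}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Run CPS with $\delta=1/K$ and $\epsilon=\min\{1/K,\Delta/(3H)\}$. Theorem~\ref{thm:main} and the inequality $L\le L^2/\Delta$ then match all three terms in part (a). So the minimax risk is determined, up to a logarithmic factor, at every sample size.
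\end{remark}

The next result explains why $C^*$ ranges over all optimal policies. As in \citet{nt23}, let $1/\kappa_*$ be the infimum of the positive values of the densities $d_h^\mu(s,a)$, normalized so that all occupancy densities are at most one.

\begin{theorem}[One covered optimal policy is not enough]\label{thm:ties}
For every $K$ and every algorithm, there are an MDP with $H=2$, five states and three actions, and a known behavior policy, with the following properties. One optimal policy is covered, $\kappa_*\le12$, $\gap\ge1/4$, and $\E[\subopt(\hat\pi)]\ge1/(48\sqrt K)$.
\end{theorem}

\paragraph{Comparing with \citet{nt23}.}
Their Theorem~2 is stated under three assumptions: one optimal policy is covered, $\kappa_*<\infty$, and $\gap>0$. Theorem~\ref{thm:ties} shows that these alone cannot give a $1/K$ bound. Their proof also uses the remark after their Assumption~1, namely that some $\pi^*\in\Pi^*$ stays within the known support of $\mu$ at \emph{every} state. This property should be read as a further hypothesis.

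Under that hypothesis, restrict each $\mathcal A_h(s)$ to the support of $\mu_h(\cdot|s)$. The restriction leaves $V^*$ unchanged and does not decrease $\gap$. Every remaining policy has its occupancy inside the support of $d^\mu_h$, so $C^*\le\kappa_*$. Theorem~\ref{thm:gap} therefore replaces $d^3H^5\kappa_*^3$ by at most $dH^3\kappa_*$. If optimal actions are unique, then $C^*\le\kappa_*$ without any restriction, and the support need not be known. The gain can be much larger than this comparison suggests: in a discrete MDP, $\kappa_*$ is at least the number of pairs that $\mu$ can visit at one step, while $C^*$ can equal one.

\paragraph{Comparing with \citet{wang22}.}
Their $H^3$ bound requires independent episodes and $K\gtrsim H/P$, where $P$ is the smallest behavior occupancy on optimal trajectories. They suggest that this burn-in should be removable. Theorem~\ref{thm:gap} removes both requirements, although with a different algorithm. Theorem~\ref{thm:lower} raises their lower bound by a factor of $H$.

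\subsubsection*{Polynomial time and zero sub-optimality}

In this part the features are known and normalized as in \citet{nt23}: $\|\phi_h\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$ and $\|\int W\,d\psi_h\|_2\le\sqrt d\,\|W\|_\infty$. Let $\delta\le1/2$ and $\zeta=\log(2dHK/\delta)$. For a suitable absolute constant $c_1$, put
\[
\Lambda_h=I+\sum_k\phi_h(x_h^k)\phi_h(x_h^k)^\top,\qquad\Gamma_h(x)=c_1dH\zeta\,\|\phi_h(x)\|_{\Lambda_h^{-1}}.
\]
For $h=H,\dots,1$, PEVI obtains $\hat Q_h$ by clipping
\[
\phi_h^\top\Lambda_h^{-1}\sum_k\phi_h(x_h^k)\big(r_h^k+\hat V_{h+1}(s_{h+1}^k)\big)-\Gamma_h
\]
to $[0,H-h+1]$. It sets $\hat V_h=\max_a\hat Q_h(\cdot,a)$ and returns the greedy policy.

Let $\Sigma_h^\pi$ and $\Sigma_h^\mu$ be the second-moment matrices of $\phi_h$ under $d_h^\pi$ and $d_h^\mu$. Let $C_\phi\le C^*$ be the smallest number with $\Sigma_h^\pi\preceq C_\phi\Sigma_h^\mu$ for all $h$ and $\pi\in\Pi^*$. Let $\lambda^+$ be the infimum of the nonzero eigenvalues of these matrices $\Sigma_h^\pi$.

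\begin{theorem}\label{thm:pevi}
Suppose $\gap>0$. With probability at least $1-2\delta$, the output of PEVI satisfies
\[
\subopt(\hat\pi)\le\frac{8c_1^2d^3H^4C_\phi\zeta^3}{\gap K},
\qquad\text{and}\qquad
\subopt(\hat\pi)=0\ \text{ if }\ K>\frac{8c_1^2d^2H^4C_\phi\zeta^3}{\lambda^+\gap^2}.
\]
\end{theorem}

The zero sub-optimality result of \citet{nt23} assumes spanning features, and its threshold contains the product of the $H$ stagewise coverage coefficients. Theorem~\ref{thm:pevi} needs neither.

\section{Proof Overview}

Complete proofs are in the appendix.

\paragraph{For Theorems \ref{thm:main} and \ref{thm:gap}.}
At the first mistake, split $L/H$ into $V^*/H-\hat f$ and $\hat f-V^{\hat\pi}/H$. Until that time, the trajectory is also a trajectory of an optimal policy, so it is covered. Admissibility of $\hat f$ and a total-variance argument then bound the mean square of the positive part of the first term by $\mathcal O(\eta)$, where $\eta\asymp HC^*\beta/K$.

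The second term depends on what $\hat\pi$ does after the mistake, which need not be covered. However, the true value of $\hat\pi$ and the true stopping value form a challenge, so the score controls this term. It remains to find one pair with score $\mathcal O(\eta)$. A discretization of $(\pi^*,V^*/H)$ is such a pair. Its stopping value is $\mathcal O(\eta)$, so the total variance of the stopping recursion is also $\mathcal O(\eta)$. The error in evaluating that recursion is therefore $\mathcal O(\eta)$ rather than $\mathcal O(\sqrt\eta)$.

\paragraph{For Theorems \ref{thm:lower} and \ref{thm:ties}.}
The first construction has about $DH$ rarely visited decision points. Each has return variance of order $H^2$ and needs about $H^2/\Delta^2$ samples. In the second construction, two actions tie, but one of them achieves its value only through a later action that the data never show.

\paragraph{For Theorem \ref{thm:pevi}.}
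Pessimism bounds $L$ by the bonuses collected along an optimal policy after the first mistake. A matrix supermartingale controls these bonuses both in mean square and almost surely.

\section{Discussion}

The gap-dependent minimax rate of offline RL is $dH^3C^*/(\gap K)$ in linear MDPs and $SH^3C^*/(\gap K)$ in tabular MDPs, up to a logarithmic factor. Adaptive data collection does not change it. We have not attained this rate in polynomial time: our bound for PEVI is larger by a factor of $d^2H$. We also do not know whether the optimal rate persists when $C^*$ is replaced by the smaller coefficient $C_\phi$.

\appendix

\section{Proof of Theorem \ref{thm:main}}

For $e\in\mathbb R$, $v\ge0$ and $b\in[0,1]$, define
\[
G(b,e,v)=2be-b^2(v+|e|),\qquad\ell(e,v)=\max_{b\in[0,1]}G(b,e,v)=\frac{e_+^2}{v+e_+}.
\]
The maximum is attained at $b=e_+/(v+e_+)$. The residuals in \eqref{eq:res} satisfy $|Z|\le2$, so $|e|\le2$ and $0\le\ell(e,v)\le2$.

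\subsection{Support lemmas}

Fix one member of $\Pi^*$. For a policy $\pi$, let $\pi^\circ\in\Pi^*$ follow $\pi$ wherever the action of $\pi$ is optimal, and follow the fixed member elsewhere.

\begin{lemma}[First mistake]\label{lem:first}
Let $\tau$ and $L$ be defined by $\pi$. Then $\subopt(\pi)=\E_\pi L$, and $L\ge\Delta_\tau(s_\tau,\pi_\tau(s_\tau))$ when $\tau\le H$. Moreover, $(\tau,s_1,\dots,s_\tau)$ has the same law under $\pi$ and under $\pi^\circ$.
\end{lemma}
\begin{proof}
For $h<\tau$ the action $a_h$ is optimal, so $(V_h^*-V_h^\pi)(s_h)=P_h(V_{h+1}^*-V_{h+1}^\pi)(s_h,a_h)$. Hence $(V_h^*-V_h^\pi)(s_h)$, stopped at $\tau$, is a martingale. This gives the first claim. The second follows from $Q^\pi\le Q^*$. The third holds because the two policies take the same actions before $\tau$.
\end{proof}

\begin{lemma}[Nets]\label{lem:nets}
The sets $\Pi_h,\cV_h,\cB_h$ have at most $N$ elements each, and the following hold.
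\begin{enumerate}
\item[(a)] Some $\pi^\dagger\in\Pi$ satisfies $\Delta_h(s,\pi^\dagger_h(s))\le2H\epsilon$ for all $h,s$.
\item[(b)] For $\pi\in\Pi$ and $W:\cS\to[0,1]$, each of $V_h^*/H$, $V_h^\pi/H$ and $P_hW(\cdot,\pi_h(\cdot))$ is uniformly within $\epsilon$ of a member of $\cV_h$.
\item[(c)] For every residual in \eqref{eq:res} with $q\in\cV_h$ and every decision rule $\rho$, some $b\in\cB_h$ satisfies $G(b,e,v)\ge\chi_\rho\,\ell(e,v)-18\epsilon$ at all $(s,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Linear case.} The bounded linear functions of one feature map form a space of dimension at most $d$ under the supremum norm. The volume bound for its unit ball gives $|\cQ_h|\le|\Phi|(3/\epsilon)^d$. The three sets have sizes at most $|\cQ_h|$, $|\cQ_h|^2$ and $2|\cQ_h|^5$.

The functions $Q_h^*/H$, $Q_h^\pi/H$, $r_h$, $P_hW$ and $P_h(W^2)$ are linear in $\phi_h$ and take values in $[0,1]$. So each is within $\epsilon$ of $\cQ_h$. Let $F$ approximate $Q_h^*/H$, and let $\pi_h^\dagger$ be its greedy rule. Then (a) holds, and $F(\cdot,\pi_h^\dagger(\cdot))$ is within $\epsilon$ of $V_h^*/H$. The rest of (b) follows by evaluating the approximants at $\pi_h$.

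For (c), let $F_0,F_1,F_2$ approximate $r_h,P_hW,P_h(W^2)$. Then $|\hat e-e|\le2\epsilon$ and $|\hat v-v|\le3\epsilon$. For each $b\in[0,1]$, the function $G$ is $3$-Lipschitz in $e$ and $1$-Lipschitz in $v$, and hence so is $\ell$. The bet $b=\hat e_+/(\hat v+\hat e_+)$ therefore satisfies
\[
G(b,e,v)\ge\ell(\hat e,\hat v)-9\epsilon\ge\ell(e,v)-18\epsilon .
\]

\emph{Tabular case.} The sizes, (a) and (b) are immediate. For (c), take $b=0$ off the graph of $\rho$, where then $G=0$. On the graph, round $e_+/(v+e_+)$ down to a multiple of $\epsilon$. Since $v\le5/4$, we have $|\partial_bG|\le4|e|+2v\le11$, so rounding costs at most $11\epsilon$.
\end{proof}

\begin{lemma}[Validity of the tests]\label{lem:test}
With probability at least $1-\delta$, the following hold for every step $h$ and every test $(Z,\chi)$ of the three forms used in Algorithm~1.
\begin{enumerate}
\item[(a)] If $\chi e\le2\epsilon$ everywhere, the test passes.
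\item[(b)] If the test passes, then $\E_{d_h^\mu}[\chi_\rho\,\ell(e,v)]\le38\beta/K$ for every decision rule $\rho$ with $\chi_\rho\le\chi$.
\item[(c)] For all $f_1,g_1,u_1\in\cV_1$, the average $\bar U=\frac1K\sum_kU_1(s_1^k)$ satisfies $\bar U\le2\E_{d_1}U_1+\beta/K$ and $\E_{d_1}U_1\le2\bar U+2\beta/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a test and a bet $b$, and let $\xi_k=b(x_h^k)\chi(x_h^k)Z^k/8\in[-\frac14,\frac14]$.

If $\chi e\le2\epsilon$, then $\E[1+\xi_k|\cF_{k-1}]\le1+\epsilon/4$. Hence $\E\prod_k(1+\xi_k)\le\exp(1/4)$. By Markov's inequality, $\sum_k\log(1+\xi_k)\le\beta$ except with probability $\exp(1-\beta)$.

For any test, $\Var(Z|x)\le2v(x)$, so $\E[Z^2|x]\le2(v+|e|)$. Using $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $|\xi|\le\frac14$, we get
\[
\E[(1+\xi_k)^{-1}|\cF_{k-1}]\le1-\tfrac1{16}\E_{\nu_h^k}[\chi G(b,e,v)]\le\exp\big(-\tfrac1{16}\E_{\nu_h^k}[\chi G(b,e,v)]\big).
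\]
Thus $\prod_k(1+\xi_k)^{-1}\exp(\frac1{16}\E_{\nu_h^k}[\chi G])$ has mean at most one. Except with probability $\exp(-\beta)$,
\begin{equation}\label{eq:sound}
\tfrac K{16}\,\E_{d_h^\mu}[\chi G(b,e,v)]\le\sum_k\log(1+\xi_k)+\beta .
\end{equation}

A random variable $U\in[0,1]$ satisfies $\E\exp(U)\le\exp(2\E U)$ and $\E\exp(-U)\le\exp(-\E U/2)$. The initial states are i.i.d., so each inequality in (c) fails with probability at most $\exp(-\beta)$.

At each step there are at most $N^2+N^3+N^5\le3N^5$ tests, and they are fixed before the data are seen. We have therefore listed at most $6HN^6+2N^3\le8HN^6$ bad events. Each has probability at most $\exp(1-\beta)=\delta/(8HN^6)$. Outside their union, (a) and (c) hold.

For (b), take the bet from Lemma~\ref{lem:nets}(c). As $\chi_\rho\le\chi$, it satisfies $\chi G\ge\chi_\rho\ell-18\epsilon$. For a passing test, \eqref{eq:sound} gives $\E_{d_h^\mu}[\chi_\rho\ell]\le32\beta/K+18\epsilon\le38\beta/K$, since $\beta\ge3$. This holds for all $\rho$ at once, so $\rho$ may depend on the data.
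\end{proof}

\begin{lemma}[Drift and total variance]\label{lem:drift}
Let $X_1,\dots,X_{n+1}\in[0,2]$ be adapted to a filtration $(\cG_j)$, and let $\gamma\ge0$. Put
\[
e_j=X_j-\E[X_{j+1}|\cG_j],\qquad v_j=\Var(X_{j+1}|\cG_j)+\gamma,\qquad I=\E\sum_{j=1}^n\ell(e_j,v_j).
\]
Then $\E X_1-\E X_{n+1}\le5I+\sqrt{I\,(\E X_{n+1}^2+n\gamma)}$.
\end{lemma}
\begin{proof}
Let $T=\E\sum_j(e_j)_+$ and $M=\E X_{n+1}^2+n\gamma$. The left side is at most $T$. We have
\[
\Var(X_{j+1}|\cG_j)=\E[X_{j+1}^2|\cG_j]-X_j^2+e_j\big(X_j+\E[X_{j+1}|\cG_j]\big),
\]
and the last term is at most $4(e_j)_+$. Summing gives $\E\sum_jv_j\le M+4T$. Since $(e_j)_+^2=\ell(e_j,v_j)(v_j+(e_j)_+)$, the Cauchy--Schwarz inequality yields $T^2\le I(M+5T)$. Hence $T\le5I+\sqrt{IM}$.
\end{proof}

\begin{lemma}[Value error at a stopping time]\label{lem:value}
Let $\pi$ be a policy and $q\in\cV$. Let $\ell_h=\ell(e,v)$ for the residual $Z^+_{q_h,q_{h+1}}$ at step $h$. Every stopping time $\sigma\le H+1$ of the state sequence satisfies
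\[
\E_\pi\Big[\big(V_\sigma^\pi(s_\sigma)/H-q_\sigma(s_\sigma)\big)_+^2\Big]\le20\,\E_\pi\sum_{h=1}^H\ell_h(s_h,a_h).
\]
\end{lemma}
\begin{proof}
Start $\pi$ at state $s$ and step $h$. Let $I_h(s)$ be the expectation of $\sum_{j\ge h}\ell_j(s_j,a_j)$. For $j=h,\dots,H+1$, set
\[
X_j=2-q_j(s_j)-\frac1H\sum_{i=h}^{j-1}r_i(s_i,a_i)\in[0,2].
\]
With $\gamma=H^{-2}$, the quantities $e_j,v_j$ of Lemma~\ref{lem:drift} are exactly those in the first line of \eqref{eq:res}. Also $z:=X_h-\E X_{H+1}=V_h^\pi(s)/H-q_h(s)\le1$. The lemma gives $z\le5I_h(s)+\sqrt{5I_h(s)}$. If $5I_h(s)\le1$, this implies $z\le2\sqrt{5I_h(s)}$. Otherwise the same bound follows from $z\le1$. So $z_+^2\le20I_h(s)$.

By the Markov property, $\E_\pi I_\sigma(s_\sigma)=\E_\pi\sum_{j\ge\sigma}\ell_j(s_j,a_j)$. The claim follows because $\ell_j\ge0$.
\end{proof}

\subsection{Main argument}

Work on the event of Lemma~\ref{lem:test}, and assume $C^*<\infty$. Let $\eta=40HC^*\beta/K$. Since $\beta\ge3$ and $C^*\ge1$,
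\[
H\epsilon\le\eta/120\qquad\text{and}\qquad\beta/K\le\eta/40 .
\]
Take $\pi^\dagger$ from Lemma~\ref{lem:nets}(a), and take $f^\dagger\in\cV$ within $\epsilon$ of $V^*/H$.

\paragraph{Step 1: Change of measure.}
Consider one passing test at each step $h$, and let $\ell_h=\ell(e,v)$ for its residual. If all the masks equal $1$, Lemma~\ref{lem:test}(b) gives
\begin{equation}\label{eq:cm1}
\E_\pi\sum_h\ell_h\le C^*\sum_h\E_{d_h^\mu}[\chi_{\pi_h}\ell_h]\le\eta\qquad\text{for every }\pi\in\Pi^*.
\end{equation}
Suppose instead that the masks are $\chi_{\pi_h^\dagger}$. The policy $\pi^\dagger$ makes a mistake with probability at most $m(2H\epsilon)\le1/K$. Before its first mistake, it agrees with $(\pi^\dagger)^\circ\in\Pi^*$. Since $0\le\ell_h\le2$,
\begin{equation}\label{eq:cm2}
\E_{\pi^\dagger}\sum_h\ell_h\le\E_{(\pi^\dagger)^\circ}\sum_h\chi_{\pi_h^\dagger}\ell_h+\frac{2H}K\le\frac{38HC^*\beta+2H}{K}\le\eta .
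\end{equation}

\paragraph{Step 2: The pair $(\pi^\dagger,f^\dagger)$ has a small score.}
The mean of $Z^+_{f_h^\dagger,f_{h+1}^\dagger}$ is at most $(Q_h^*-V_h^*)/H+2\epsilon\le2\epsilon$. So $f^\dagger$ is admissible by Lemma~\ref{lem:test}(a).

Let $(g,u)$ be any challenge to $(\pi^\dagger,f^\dagger)$. Summing gaps along trajectories gives $V_h^*-V_h^{\pi^\dagger}\le2H^2\epsilon$. Hence $(f_h^\dagger-V_h^{\pi^\dagger}/H)_+\le\min\{1,3H\epsilon\}$, and
\[
Y_h\le6H\epsilon+2\big(V_h^{\pi^\dagger}/H-g_h\big)_+^2 .
\]
Run $\pi^\dagger$, and let $\sigma$ be the first $h$ with $U_h(s_h)=Y_h(s_h)$. Both functions vanish at $H+1$, so $\sigma\le H+1$. Apply Lemma~\ref{lem:value} to $g$, and \eqref{eq:cm2} to the tests for $g$. This gives
\[
\E_{\pi^\dagger}Y_\sigma(s_\sigma)\le6H\epsilon+40\eta\le41\eta .
\]

Now apply Lemma~\ref{lem:drift} with $\gamma=0$ to $X_h=U_{h\wedge\sigma}(s_{h\wedge\sigma})\in[0,1]$. On $\{h<\sigma\}$ we have $X_h=u_h(s_h)$ and $X_{h+1}=U_{h+1}(s_{h+1})$. There the drift and variance are those of $Z^-_{u_h,U_{h+1}}$. On $\{h\ge\sigma\}$ both are zero. So $I\le\eta$, by \eqref{eq:cm2} applied to the tests for $u$. Also $\E X_{H+1}^2\le\E X_{H+1}=\E_{\pi^\dagger}Y_\sigma(s_\sigma)\le41\eta$. Therefore
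\[
\E_{d_1}U_1\le41\eta+5\eta+\sqrt{41}\,\eta\le53\eta .
\]
The challenge was arbitrary. Lemma~\ref{lem:test}(c) and the choice of $(\hat\pi,\hat f)$ now give
\begin{equation}\label{eq:score}
\score(\hat\pi,\hat f)\le\score(\pi^\dagger,f^\dagger)\le107\eta .
\end{equation}

\paragraph{Step 3: The score certifies $\hat\pi$.}
We construct a challenge to $(\hat\pi,\hat f)$ using Lemma~\ref{lem:nets}(b). Choose $g\in\cV$ within $\epsilon$ of $V^{\hat\pi}/H$, and let $Y_h=(\hat f_h-g_h)_+^2$. For $h=H,\dots,1$, choose $u_h\in\cV_h$ within $\epsilon$ of $P_hU_{h+1}(\cdot,\hat\pi_h(\cdot))$, and set $U_h=\max\{Y_h,u_h\}$. Both residuals have mean at most $2\epsilon$ on the graph of $\hat\pi_h$. So $(g,u)$ is a challenge by Lemma~\ref{lem:test}(a).

Since $U_h\ge u_h\ge P_hU_{h+1}(\cdot,\hat\pi_h(\cdot))-\epsilon$, the process $U_h(s_h)-h\epsilon$ is a supermartingale under $\hat\pi$. Let $\tau$ be the first mistake of $\hat\pi$. Optional stopping, Lemma~\ref{lem:test}(c) and \eqref{eq:score} give
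\begin{equation}\label{eq:half1}
\E_{\hat\pi}Y_\tau(s_\tau)\le\E_{\hat\pi}U_\tau(s_\tau)\le\E_{d_1}U_1+H\epsilon\le214\eta+2\beta/K+H\epsilon\le215\eta .
\end{equation}

\paragraph{Step 4: Conclusion.}
By Lemma~\ref{lem:first}, $(\tau,s_\tau)$ has the same law under $\hat\pi$ and under $\hat\pi^\circ\in\Pi^*$. Apply Lemma~\ref{lem:value} to $\hat\pi^\circ$ and $\hat f$. As $\hat f$ is admissible, \eqref{eq:cm1} yields
\begin{equation}\label{eq:half2}
\E_{\hat\pi}\Big[\big(V_\tau^*(s_\tau)/H-\hat f_\tau(s_\tau)\big)_+^2\Big]\le20\eta .
\end{equation}
Finally,
\[
0\le L/H\le\big(V_\tau^*/H-\hat f_\tau\big)_+(s_\tau)+\big(\hat f_\tau-g_\tau\big)_+(s_\tau)+\epsilon .
\]
Combine Minkowski's inequality with \eqref{eq:half1}, \eqref{eq:half2} and $\epsilon^2\le\eta/120$. We obtain
\[
\E_{\hat\pi}[L^2]\le H^2\big(\sqrt{20}+\sqrt{215}+0.1\big)^2\eta\le400H^2\eta=\cE .
\]
Lemma~\ref{lem:first} and Jensen's inequality give $\subopt(\hat\pi)\le\sqrt\cE$. \qed

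\section{Proofs for Section \ref{sec:inst}}

\subsection{Proof of Theorem \ref{thm:gap}}

(a) If $\gap\le2H/K$, then $\cE/\gap\ge H$ and the claim is trivial. Otherwise $m(2H\epsilon)=0$, so Theorem~\ref{thm:main} applies. By Lemma~\ref{lem:first}, either $L=0$ or $L\ge\gap$. Hence $\subopt(\hat\pi)=\E_{\hat\pi}L\le\E_{\hat\pi}[L^2]/\gap$.

(b) The choice of $\epsilon$ gives $m(2H\epsilon)\le1/K$. By Lemma~\ref{lem:first}, $\PP_{\hat\pi}(0<L\le t)\le m(t)$. So $\E_{\hat\pi}L\le t\,m(t)+\cE/t$ for every $t>0$. Take $t=t_0(\cE/t_0^2)^{1/(2+\alpha)}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We combine the two-outcome instance of \citet{jin21} with a waiting state, as in \citet{dom21}. We use two standard facts. First, $\subopt(\pi)=\E_\pi\sum_h\Delta_h(s_h,a_h)$. Second, if two data distributions have KL divergence at most $1/2$, then by Pinsker's inequality any test between them has average error at least $1/4$.

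\paragraph{Construction of the hard instances.}
Let $J=S-3$ in the tabular case and $J=\lfloor d/3\rfloor-3$ in the linear case. Let $n=\lfloor H/2\rfloor-1$ and $H'=H-n-1\ge H/2$. Then $J\ge D/14$ and $n\ge H/5$. For $t\in(0,H/4]$, put
\[
c_0=\frac1{13440},\qquad\omega=\min\Big\{1,\frac{c_0\cE_0}{t^2}\Big\},\qquad p=\frac\omega{Jn}\le\frac{CH^2}{192Kt^2},\qquad\gamma=\frac t{2H'}\le\frac tH\le\frac14 .
\]
The states are $w,z_1,\dots,z_J,y_0,y_1$, and the actions are $0,1,2$. One-hot features, padded with zeros, make this a normalized linear MDP in dimension $d\ge3(J+3)$. The instances are indexed by $\vartheta\in\{1,2\}^{\{2,\dots,n+1\}\times[J]}$.
\begin{itemize}
\item Episodes start at $w$. At a step $h\le n$, every action moves $w$ to each $z_i$ with probability $p/(1-(h-1)Jp)$, and otherwise stays at $w$. Afterwards $w$ is absorbing. So every policy is at $z_i$ at step $h\in\{2,\dots,n+1\}$ with probability exactly $p$.
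\item At such a pair $(h,z_i)$, action $\vartheta_{h,i}$ leads to $y_1$ with probability $\frac12+\gamma$. Action $3-\vartheta_{h,i}$ does so with probability $\frac12-\gamma$. All other transitions from $z_i$, at any step, lead to $y_0$.
\item The states $y_0,y_1$ are absorbing. The reward is $1$ at $y_1$ during the last $H'$ steps, and $0$ otherwise.
\end{itemize}
The positive gaps are $2\gamma H'=t$ and $(\frac12+\gamma)H'\ge t$. Thus $\gap=t$.

\paragraph{Construction of the behavior policy.}
At each $z_i$, play actions $1$ and $2$ with probability $3/C$ each, and action $0$ otherwise. At the other states, play uniformly. For any optimal policy, the occupancy ratio is at most $3$ at $w$ and $y_0$, at most $C/3$ at $z_i$, and at most $(\frac12+\gamma)C$ at $y_1$. So $C^*\le C$.

\paragraph{Reduction to testing.}
Suppose two indices differ in one coordinate. By the chain rule, the KL divergence between their data distributions is
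\[
Kp\cdot\frac6C\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{96Kp\gamma^2}{C}\le\frac12 .
\]
Also $\subopt(\hat\pi)\ge pt\sum_{h,i}\big(1-\hat\pi_h(\vartheta_{h,i}|z_i)\big)$. For uniformly random $\vartheta$, each of the $Jn$ summands has expectation at least $1/4$. Some instance therefore has
\[
\E[\subopt(\hat\pi)]\ge\frac{\omega t}4\ge\frac{c_0}4\min\{t,\cE_0/t\}.
\]

\paragraph{Choice of $t$.}
For (a), take the point of $[\Delta,H/4]$ nearest to $\sqrt{\cE_0}$. For (b), take $t=t_0(c_0\cE_0/t_0^2)^{1/(2+\alpha)}\le t_0$, so that $\omega=(t/t_0)^\alpha$. The margin function is zero below $t$ and never exceeds $\omega$, so the margin condition holds. Finally, $\omega t/4\ge(c_0/4)\,t_0(\cE_0/t_0^2)^{(1+\alpha)/(2+\alpha)}$. \qed

\subsection{Proof of Theorem \ref{thm:ties}}

Let $\gamma=1/(12\sqrt K)$. The states are $w,z_1,z_2,y_0,y_1$, the actions are $0,1,2$, and episodes start at $w$. The instances are indexed by $(i,j)\in\{1,2\}^2$. Write $i'=3-i$. The first-step transitions from $w$ are
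\[
\begin{array}{c|cccc}
\text{action}&z_i&z_{i'}&y_1&y_0\\\hline
i&2\gamma&0&\frac12+\gamma&\frac12-3\gamma\\
i'&0&2\gamma&\frac12-\gamma&\frac12-\gamma\\
0&\frac14&\frac14&0&\frac12
\end{array}
\]
All other transitions lead to $y_0$. At step 2, the reward is $1$ at $y_1$ and at the pair $(z_{i'},j)$. All other rewards are zero. Then $Q_1^*(w,1)=Q_1^*(w,2)=\frac12+\gamma$ and $Q_1^*(w,0)=\frac14$. The only positive gap at step 2 is $1$, so $\gap\ge\frac14$.

The behavior policy is uniform at step 1 and plays action $0$ at step 2. Its positive occupancies are at least $1/12$. It covers the optimal policy that plays $i$ and then plays $0$ at every state it can reach.

The data distribution does not depend on $j$. Any policy satisfies
\[
\subopt(\pi)\ge\tfrac14\pi_1(0|w)+2\gamma\,\pi_1(i'|w)\big(1-\pi_2(j|z_{i'})\big).
\]
The average of the right side over $j$ is at least $\gamma(1-\pi_1(i|w))$.

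Changing $i$ moves mass $2\gamma$ between $y_0$ and $y_1$ under actions $1$ and $2$, and changes nothing else in the data. These two outcomes have probability at least $1/4$ each. Bounding KL by $\chi^2$, the divergence between the two data distributions is at most $32K\gamma^2\le1/2$. So the risk, averaged over $(i,j)$, is at least $\gamma/4$. \qed

\subsection{Proof of Theorem \ref{thm:pevi}}

\paragraph{Step 1: Pessimism.}
We use the standard confidence bound for PEVI with adaptive data. See \citet[Lemmas 5.1 and 5.2]{jin21}, and \citet[Lemmas 1 and 3]{nt23} for the present normalization and bonus. It states that, with probability at least $1-\delta$,
\[
0\le r_h+P_h\hat V_{h+1}-\hat Q_h\le2\Gamma_h\qquad\text{at all }(h,s,a).
\]
Let $\pi=\hat\pi^\circ$. By backward induction, the left inequality gives $\hat V_h\le V_h^{\hat\pi}$. The right inequality, with $\hat V_h(s)\ge\hat Q_h(s,\pi_h(s))$, gives $V_h^*(s)-\hat V_h(s)\le2\E_\pi[\sum_{j\ge h}\Gamma_j|s_h=s]$. By Lemma~\ref{lem:first}, the loss $L$ of $\hat\pi$ can be realized on a trajectory of $\pi$. On that trajectory,
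\begin{equation}\label{eq:L}
0\le L\le2\,\E_\pi\Big[\sum_{j\ge\tau}\Gamma_j(s_j,a_j)\,\Big|\,\tau,s_\tau\Big].
\end{equation}

\paragraph{Step 2: Covariances.}
Fix $h$. Let $X_k=\phi_h(x_h^k)\phi_h(x_h^k)^\top$ and $\bar X_k=\E[X_k|\cF_{k-1}]$. As $0\preceq X_k\preceq I$, we have $\exp(-X_k)\preceq I-X_k/2$. Hence $\log\E[\exp(-X_k)|\cF_{k-1}]\preceq-\bar X_k/2$.

For a fixed symmetric matrix $M$ and a random symmetric matrix $X$, one has $\E\tr\exp(M+X)\le\tr\exp(M+\log\E\exp X)$ \citep[Corollary 3.3]{tropp12}. Iterating this bound gives $\E\tr\exp\sum_k(\bar X_k/2-X_k)\le d$. By Markov's inequality and a union bound over $h$, with probability at least $1-\delta$,
\[
\tfrac K2\Sigma_h^\mu\preceq\sum_kX_k+\log(dH/\delta)\,I\preceq\zeta\Lambda_h\qquad\text{for all }h.
\]
Consequently $\Sigma_h^\pi\preceq(2C_\phi\zeta/K)\Lambda_h$.

\paragraph{Step 3: The two bounds.}
Step 2 gives $\E_\pi\|\phi_h\|_{\Lambda_h^{-1}}^2\le2dC_\phi\zeta/K$. By \eqref{eq:L} and the inequalities of Jensen and Cauchy--Schwarz,
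\[
\E L^2\le4H\sum_h\E_\pi\Gamma_h^2\le8c_1^2d^3H^4C_\phi\zeta^3/K .
\]
The first claim follows from $L\le L^2/\gap$.

Almost surely under $\pi$, the vector $\phi_h(s_h,a_h)$ lies in the range of $\Sigma_h^\pi$ and has norm at most one. So $\phi_h\phi_h^\top\preceq\Sigma_h^\pi/\lambda^+$, and therefore $\|\phi_h\|_{\Lambda_h^{-1}}^2\le2C_\phi\zeta/(K\lambda^+)$. Now \eqref{eq:L} gives $L^2\le8c_1^2d^2H^4C_\phi\zeta^3/(K\lambda^+)$ almost surely. Above the stated threshold this is less than $\gap^2$, which forces $L=0$. \qed

\end{document}
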